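\documentclass[11pt]{article}
\usepackage[vmargin=30mm,hmargin=30mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,thmtools,thm-restate,hyperref}

\declaretheorem{theorem}
\declaretheorem[numberlike=theorem]{lemma}
\declaretheorem[numberlike=theorem]{corollary}
\DeclareMathOperator{\trace}{tr}
\DeclareMathOperator{\inner}{int}
\DeclareMathOperator{\rank}{rank}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}

\title{The Cost of Colour-Coding in the Congested Clique}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Censor-Hillel et al.\ [PODC 2015] combine colour-coding with matrix multiplication to detect $k$-cycles in the \emph{congested clique}, at a cost that is exponential in $k$. Local computation is free in this model, so centralised hardness does not explain that cost. We prove that it is unavoidable for two classes of algorithms, which contain the semiring and the ring version of their algorithm, and we identify the base of the exponential.
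\begin{itemize}
\item[--] For non-adaptive algorithms that only add weights and take minima, finding the weight of a lightest colourful $k$-cycle takes $\tilde\Theta(\min\{n,2^{2k/3}n^{1/3}\})$ rounds, for all $3\le k\le n$. The lower bound also holds without colours. For the travelling salesman problem it becomes $\Omega(n)$.
\item[--] For algebraic algorithms that work in multilinear stages on non-commuting edge variables, and so may use subtraction and fast matrix multiplication, detecting a directed $k$-cycle with $k\le n/2$ takes $\Omega(\min\{n,(27/4)^{k/3}\}/k^4)$ rounds. We match this up to a factor $k^{O(1)}n^{1-2/\omega+\varepsilon}$, where $\omega$ is the exponent of matrix multiplication.
\end{itemize}
In both classes, sending the whole graph to one node is optimal up to polylogarithmic factors already for some $k=O(\log n)$. The lower bounds need no complexity assumptions, but they do not apply to unrestricted algorithms.
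\end{abstract}

\begin{table}[b!]
\centering\small
\begin{tabular*}{\linewidth}{@{}l@{\extracolsep{\fill}}llll@{}}
\toprule
& & \multicolumn{2}{c}{This work} & \\
\cmidrule{3-4}
Problem & Class & Lower bound & Upper bound & Algorithm of \cite{ckklps}\\
\midrule
lightest colourful $k$-cycle & min-plus & $2^{2k/3}n^{1/3}$ & $2^{2k/3}n^{1/3}$ & $3^kn^{1/3}$\\
lightest $k$-cycle & min-plus & $2^{2k/3}n^{1/3}$ & $(2e)^{2k/3}n^{1/3}$ & $2^{O(k)}n^{1/3}$\\
\midrule
directed $k$-cycle detection & staged & $\beta^k$ & $\beta^kn^{1-2/\omega+\varepsilon}$ & $2^{O(k)}n^{1-2/\omega+\varepsilon}$\\
\bottomrule
\end{tabular*}
\caption{Round complexities, with $\beta=(27/4)^{1/3}\approx1.89$. Every entry is capped at $n$, and factors polynomial in $k$ and $\log n$ are omitted. In the first two rows, the algorithm of \cite{ckklps} is run over the min-plus semiring.}\label{tab:results}
\end{table}

\section{Introduction}

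Colour-coding \cite{ayz} is the standard method for finding a cycle on $k$ vertices. One colours the vertices with $k$ colours and looks for a \emph{colourful} cycle, which has one vertex of each colour, by dynamic programming over sets of colours. In centralised computation its exponential dependence on $k$ is expected, as the problem is NP-hard for $k=n$. In this paper we study the same dependence in the \emph{congested clique}, where only communication is charged.

The model has $n$ nodes, one for each vertex of the input graph, and each node initially knows its incident edges. In a round, every node computes without restriction and sends a message of $O(\log n)$ bits to every other node. Thus $O(n)$ rounds suffice to gather the graph at one node and solve the problem for any $k$.

Censor-Hillel, Kaski, Korhonen, Lenzen, Paz and Suomela \cite{ckklps} showed that $n\times n$ matrices can be multiplied in $O(n^{1/3})$ rounds over semirings and in $O(n^{1-2/\omega+\varepsilon})$ rounds over rings. They detect $k$-cycles with $2^{O(k)}\log n$ such products. They also gave lower bounds for semiring and Strassen-like implementations of a single product, but these say nothing about the dependence on $k$. Since a node can combine exponentially many partial solutions for free, a better organisation of the same operations might conceivably cost only $k^{O(1)}$ products.

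We show that no such organisation exists, in two classes of algorithms. Some restriction of this kind is to be expected, because general lower bounds in this model would imply new circuit lower bounds \cite{dko}. Table~\ref{tab:results} lists the results. Throughout, $k\ge3$, logarithms are to base $2$, and $\tilde O$, $\tilde\Omega$, $\tilde\Theta$ hide factors polylogarithmic in $n$.

\subsection{Cycles over the Min-Plus Semiring}

Here the input is a complete graph, directed or undirected, with non-negative integer weights of size $n^{O(1)}$. The task is to compute the weight of a lightest $k$-cycle, or of a lightest colourful $k$-cycle for a known colouring. A colouring is \emph{balanced} if each colour is used at least $\lfloor n/k\rfloor$ times.

We use the notion of implementation from \cite[Section~4]{ckklps}. A \emph{min-plus algorithm} is a constant-free circuit of binary $\min$ and $+$ gates on the edge weights, together with an assignment of its gates to nodes. An input gate lies at an endpoint of its edge. A value on a wire between two nodes has to be sent, and a message holds $O(1)$ values. The circuit may have any size and may recompute values. It may depend on $n$, $k$, the colouring and shared random bits, but not on the weights. A randomised algorithm must never underestimate, and must be correct with probability at least $1/2$ on each input.

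\begin{restatable}{theorem}{thmlower}\label{thm:lower}
For $3\le k\le n$, every min-plus algorithm for the lightest $k$-cycle, or for the lightest colourful $k$-cycle under a balanced colouring, takes
\[\tilde\Omega\bigl(\min\{n,\;2^{2k/3}n^{1/3}\}\bigr)\]
rounds. There is a constant $c$ such that for $k\ge c\log^3n$ it takes $\Omega(n)$ rounds.
\end{restatable}

For colourful cycles the bound is tight in both $n$ and $k$. Without colours, a gap remains in the base.

\begin{restatable}{theorem}{thmupper}\label{thm:upper}
Deterministic min-plus algorithms compute the weight of a lightest colourful $k$-cycle in $O(\min\{n,k\,2^{2k/3}n^{1/3}\})$ rounds, and that of a lightest $k$-cycle in $\tilde O(\min\{n,(2e)^{2k/3}n^{1/3}\})$ rounds.
\end{restatable}

The two terms in Theorem~\ref{thm:lower} meet at $k=\log n$. From that length on, gathering the graph cannot be improved by more than polylogarithmic factors.

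\begin{corollary}
For min-plus algorithms, the lightest $k$-cycle has complexity $\tilde\Theta(n)$ for all $k\ge\log n$, and the travelling salesman problem has complexity $\Theta(n)$.
\end{corollary}

The difficulty in Theorem~\ref{thm:lower} is that exponentially many gates cost nothing as long as their values stay at one node. We show that for each cycle some node must assemble it from at least three pieces, each represented by a value that the node holds as input, sends or receives. Such a value determines the ends of its piece, and also separates the inner vertices of the piece from the rest of the cycle. The first constraint yields the factor $n^{1/3}$ and the second the factor $2^{2k/3}$. A single inequality lets us multiply the two, however the cycle is cut.

\subsection{Cycles over Fields}\label{sec:staged}

Fast matrix multiplication relies on cancellation, so it needs a different class. We work with polynomials over a field in non-commuting variables $x_{uv}$, one for each ordered pair of distinct vertices. A \emph{table} is a list of homogeneous polynomials of a common degree, and the input table is the list of variables. A \emph{stage} of arity $r\ge2$ and load $L$ makes a new table from $r$ earlier tables, not necessarily distinct:
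\begin{enumerate}
\item Each node receives at most $L$ linear combinations of the entries of each of the $r$ tables.
\item Each node emits at most $L$ values. Each is an arbitrary linear combination of products $y_1y_2\cdots y_r$, where $y_i$ is one of the values that the node received from the $i$th table.
\item The entries of the new table are linear combinations of the emitted values.
\end{enumerate}
We charge a stage only $L/n$ rounds, which is the time needed to move $L$ values through a node. A \emph{staged algorithm} is a sequence of stages. It \emph{detects $k$-cycles} if every monomial in its last table is $x_{v_1v_2}x_{v_2v_3}\cdots x_{v_kv_1}$ for distinct $v_1,\dots,v_k$, and at least half of all directed $k$-cycles appear in this way, from some starting vertex. By averaging, this covers randomised algorithms that produce no other monomials and catch each cycle with probability at least $1/2$.

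Both multiplication algorithms of \cite{ckklps} are stages of arity two, whichever bilinear algorithm is used. Their cycle algorithm, run over the integers without rounding to Booleans, is staged: the products at one level of its recursion, over all colourings, form two stages. Gathering the graph is a single stage of arity $k$. The restrictions are that commutativity is not exploited, and that all nodes follow the same division into stages.

\begin{restatable}{theorem}{thmstaged}\label{thm:staged}
Let $\beta=(27/4)^{1/3}$ and $3\le k\le n/2$. Over any field, a staged algorithm that detects $k$-cycles takes $\Omega(\min\{n,\beta^k\}/k^4)$ rounds.
\end{restatable}

\begin{restatable}{theorem}{thmfast}\label{thm:fast}
For every constant $\varepsilon>0$, a staged algorithm detects $k$-cycles in $O(k\beta^kn^{1-2/\omega+\varepsilon})$ rounds. Evaluated at random points, it decides with high probability whether a directed graph has a $k$-cycle.
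\end{restatable}

Here $\omega$ refers to characteristic zero, where $\omega\le9/4$ is now known \cite{openai}. No progress on $\omega$ can remove the exponential in Theorem~\ref{thm:staged}, and its base cannot be raised without proving $\omega>2$. This tightness is the purpose of Theorem~\ref{thm:fast}. For the present bound on $\omega$, the slightly smaller base $2^{2/\omega}$ is available by combining the sieve of Williams \cite{williams} with the batched products of Le Gall \cite{legall}.

\subsection{Additional Related Work}

Later work on cycles in the congested clique has mostly treated $k$ as a constant. Even cycles in undirected graphs can be detected in $O(1)$ rounds \cite{girth}, and cycle detection becomes faster when there are many copies, at a cost of $k^{O(k)}$ \cite{manycycles}. Paths can be detected in $O(k2^k)$ rounds even with broadcast communication \cite{kr}. We know of no earlier round lower bound for $k$-cycles in the congested clique that grows exponentially with $k$. In the centralised setting, recent work shows that a $2^{o(k)}n^{O(1)}$-time algorithm for directed paths would imply $\mathrm{FPT}=\mathrm{W}[1]$ \cite{exactly,aftereth}. These are conditional bounds on running time, which is not charged here.

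The proof of Theorem~\ref{thm:lower} starts from the parse trees and the exchange argument of Jerrum and Snir \cite{js}, who bounded the \emph{size} of min-plus circuits for the travelling salesman problem; see \cite{kn} for recent size bounds. It uses Finner's inequality \cite{finner} where Irony, Toledo and Tiskin \cite{itt} use the Loomis--Whitney inequality for one matrix product.

Theorem~\ref{thm:staged} uses the rank method of Nisan \cite{nisan}, which was extended to circuits with a unique parse tree in \cite{lmp}. Flattening a cycle along alternate edges is a known device \cite{cz}, and limits of algebraic sieves were studied by Koutis and Williams \cite{kw}. Theorem~\ref{thm:fast} uses the extensor-coding of Brand, Dell and Husfeldt \cite{bdh}. The constant $\beta$ is familiar from balanced three-way partitioning \cite{pratt}.

\section{Upper Bounds}

We use the routing theorem of Lenzen \cite{lenzen}: if each node sends and receives at most $L$ messages, all can be delivered in $O(\lceil L/n\rceil)$ rounds. We write $H$ for entropy and $h$ for the binary entropy function, so that $\beta=2^{h(1/3)}$. For integers $e_1+\dots+e_r=k$, the standard bounds on type classes \cite[Section~11.1]{ct} give
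\begin{equation}\label{eq:types}
\frac{2^{kH(e_1/k,\dots,e_r/k)}}{(k+1)^{r-1}}\le\frac{k!}{e_1!\cdots e_r!}\le2^{kH(e_1/k,\dots,e_r/k)}.
\end{equation}

\subsection{Lightest Cycles}

\paragraph{Overview.}
We extend paths one edge at a time. All colour sets then share the same right-hand factor, the weight matrix, and can be handled in one rectangular product. The next lemma is the usual 3D algorithm for this shape.

\begin{lemma}\label{lem:rect}
Let $1\le K\le n$. Suppose each node holds $K$ rows of a $Kn\times n$ matrix $S$ and one row of an $n\times n$ matrix $W$. Then the nodes obtain their rows of the semiring product $SW$ in $O(K^{2/3}n^{1/3})$ rounds.
\end{lemma}

\begin{proof}
Let $a=\lceil(Kn^2)^{1/3}\rceil\le n$. Cut the $Kn\times n\times n$ box of elementary products into at most $8n$ boxes with sides at most $a$, and give at most eight to each node. A box has $O(a^2)$ inputs and outputs. An entry of $S$ or $SW$ belongs to $\lceil n/a\rceil$ boxes, and an entry of $W$ to $\lceil Kn/a\rceil$ boxes. Hence each node sends and receives $O(a^2+Kn^2/a)=O(a^2)$ values.
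\end{proof}

\paragraph{Algorithm description.}
Let $\chi$ be the colouring and $W$ the weight matrix, with $\infty$ on the diagonal. For a set $X$ of colours, let $D_X[u,v]$ be the least weight of a path from $u$ to $v$ whose vertices have exactly the colours in $X$, once each. Entries with $|X|=2$ are known locally. For $|X|>2$ and $\chi(v)\in X$,
\[D_X[u,v]=\min_w\bigl(D_{X\setminus\{\chi(v)\}}[u,w]+W[w,v]\bigr),\]
and the other entries are $\infty$. The answer is $\min_{u,v}(D_{[k]}[u,v]+W[v,u])$. The infinite entries do not depend on the weights, so they can be left out of the circuit.

\paragraph{Analysis.}
Stack the matrices $D_X$ with $|X|=j$. One product with $W$ gives all those with $|X|=j+1$. If $2^k\le n$, we apply Lemma~\ref{lem:rect} fewer than $k$ times with $K=2^k$. Otherwise we gather the graph.

For the problem without colours, a random colouring makes a given $k$-set colourful with probability $k!/k^k\ge e^{-k}$. By the union bound, there are $m=\lceil e^kk\ln n\rceil$ colourings such that each $k$-set is colourful in one of them. All nodes find the same family locally. We stack the matrices of all $m$ colourings and argue as before with $K=2^km$. This proves:

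\thmupper*

\subsection{Detecting Directed Cycles}

\paragraph{Preliminaries.}
Fix a bilinear algorithm with rational coefficients whose exponent is sufficiently close to $\omega$. Let $q\ge n^2$ be a prime of size $O(n^2)$ that does not divide its denominators. Recursion gives a scheme over $\F_q$ that multiplies matrices, viewed as $d\times d$ arrays of blocks, with at most $n$ block products:
\[(ST)_{ij}=\sum_w\lambda_{ijw}\hat S^{(w)}\hat T^{(w)}.\]
Here $\hat S^{(w)}$ and $\hat T^{(w)}$ are linear combinations of blocks. Steps 1--3 of \cite[Section~2.2]{ckklps} deliver one such combination, with any prescribed coefficients, to each node $w$ in $O(n^{1-2/\omega+\varepsilon})$ rounds. Setting $\hat U^{(w)}=\sum_{i,j}\lambda_{ijw}U_{ji}$, we get
\begin{equation}\label{eq:trace}
\trace(STU)=\sum_w\trace\bigl(\hat S^{(w)}\hat T^{(w)}\hat U^{(w)}\bigr).
\end{equation}
No factors are reordered, so this holds for entries in any associative $\F_q$-algebra.

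We identify $V$ with $[n]$ and let $\xi(v)=(1,v,\dots,v^{k-1})$, regarded as an element of the exterior algebra of $\F_q^k$. Put $M[u,v]=\xi(u)x_{uv}$. Up to the top basis element of the algebra,
\[\trace(M^k)=\sum_{v_1,\dots,v_k}\det\bigl(\xi(v_1),\dots,\xi(v_k)\bigr)\,x_{v_1v_2}\cdots x_{v_kv_1}.\]
The Vandermonde determinant is non-zero exactly when the vertices are distinct.

\paragraph{Algorithm description.}
Write $M^k=STU$, where each factor is a power of $M$ with exponent at most $\lceil k/3\rceil$. Their entries have at most $K=\binom{k}{\lceil k/3\rceil}$ coordinates, and $K=O(\beta^k)$ by \eqref{eq:types}.
\begin{description}
\item[Step 1: Building three short paths.] Compute $S$, $T$ and $U$ one factor at a time. To append a factor, multiply each entry $[u,w]$ by $\xi(w)$ locally, and then multiply each of the at most $K$ coordinate matrices by the matrix $(x_{wv})$.
\item[Step 2: Distributing the blocks.] Deliver $\hat S^{(w)}$, $\hat T^{(w)}$ and $\hat U^{(w)}$ to node $w$, one coordinate at a time.
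\item[Step 3: Closing the cycle.] Node $w$ computes its term of \eqref{eq:trace} and announces it. The term is a single field element.
\end{description}

\paragraph{Analysis.}
Step~1 consists of stages of arity two, and Steps~2 and~3 form a stage of arity three. In total they cost as much as $O(kK)$ ordinary products. To run the algorithm on a graph, set $x_{uv}=0$ for non-edges. For edges, use independent random elements of $\F_q$, chosen afresh in each of the $k$ factors. The result is the value of a polynomial of degree $k$ that is non-zero exactly when the graph has a $k$-cycle. A non-zero polynomial of this degree vanishes with probability at most $k/q\le1/n$. This proves:

\thmfast*

\section{Lower Bounds for Min-Plus Algorithms}

\subsection{Cutting a Cycle at One Node}

\paragraph{Preliminaries.}
It suffices to consider undirected graphs, since we can give the same weight to $(u,v)$ and $(v,u)$. For the problem without colours, we fix any balanced colouring. We merge input gates that carry the same edge at the same node.

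A gate is \emph{exposed} if it is an input, is the output, or has a wire to a gate at another node. It is \emph{visible} at node $p$ if it is an exposed gate at $p$, or lies elsewhere and has a wire to $p$. Let $L$ be the largest number of gates visible at one node. An algorithm with $T\ge1$ rounds has $L=O(nT)$, so we bound $L$ from below.

We test the algorithm on a random colourful cycle $C$. Keep $\lfloor n/k\rfloor\ge n/(2k)$ vertices of each colour, choose one of each colour uniformly, and list the chosen vertices in a uniformly random order $v_1,\dots,v_k$. We call $i\in\mathbb Z_k$ the \emph{position} of $v_i$, and $\{i,i+1\}$ the \emph{slot} of the edge $v_iv_{i+1}$. We use two properties of this distribution:
\begin{itemize}
\item[(R1)] Given the set $V(C)$, its order is uniform.
\item[(R2)] Any $j$ given vertices all lie on $C$ with probability at most $(2k/n)^j$.
\end{itemize}

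\paragraph{Parse trees.}
A \emph{parse tree} of a gate is obtained by unfolding the circuit below it, keeping both arguments of each $+$ and one argument of each $\min$. Its \emph{term} is the multiset of edges at its leaves. The value of a gate is the least weight of its terms.

\begin{lemma}\label{lem:terms}
We can fix the random bits, and a set $\cC$ of colourful $k$-cycles with $\Pr[C\in\cC]\ge1/2$, so that every term of the output contains a $k$-cycle, and every cycle in $\cC$ is a term of the output.
\end{lemma}

\begin{proof}
Given a term of the output, put weight $0$ on its edges and $1$ elsewhere. The output is $0$ and is not an underestimate, so the term contains a $k$-cycle.

Given a colourful cycle $C$, put weight $1$ on its edges and $k+1$ elsewhere. The correct answer is $k$. By averaging, we can fix the random bits so that the answer is correct with probability at least $1/2$ over $C$. In that event some term has weight $k$. It then has $k$ edges, all in $C$, and it contains a $k$-cycle, so it equals $C$.
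\end{proof}

For each $C\in\cC$, fix a parse tree of the output with term $C$. If gate $g$ appears in this tree, with term $P\subseteq C$ below it, we call $(C,P)$ an \emph{occurrence} of $g$.

For a set $R$ of edges of a cycle, let $\partial R$ and $\inner R$ be the sets of vertices of degree one and two in $R$. A \emph{test} is a triple $(s,B,A)$ with $B,A\subseteq V$; we call $s$ its \emph{size}. A set $R\subseteq C$ \emph{fits} the test if
\[|R|=s,\qquad\partial R=B,\qquad\inner R=V(C)\cap A.\]
In that case $C\setminus R$ fits the \emph{complementary test} $(k-s,B,V\setminus(A\cup B))$.

\begin{lemma}\label{lem:test}
Every gate $g$ that has an occurrence has a test such that $P$ fits this test for all occurrences $(C,P)$ of $g$.
\end{lemma}

\begin{proof}
Take two occurrences $(C,P)$ and $(C',P')$. Replacing one subtree by the other shows that the multiset $(C\setminus P)+P'$ is a term of the output. It contains a $k$-cycle, so $|P'|\ge|P|$, and by symmetry $|P'|=|P|$. The multiset therefore is a $k$-cycle, and all its degrees are $0$ or $2$. This gives $\partial P'=\partial(C\setminus P)=\partial P$. It also shows that a vertex of $\inner P'$ has degree $0$ in $C\setminus P$, so if it lies on $C$ then it lies in $\inner P$. We can thus take $s=|P|$, $B=\partial P$, and $A$ the union of $\inner P'$ over all occurrences of $g$.
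\end{proof}

The \emph{tests of node $p$} are the tests of the gates visible at $p$. There are at most $L$ of them.

\begin{lemma}\label{lem:cut}
Let $1<\theta\le k$. For each $C\in\cC$ there are a node $p$ and disjoint non-empty sets $P_1,\dots,P_m\subseteq C$, with union $P$, such that $|P_i|<\theta\le|P|$ for all $i$, and each of $P_1,\dots,P_m,P$ fits a test of $p$.
\end{lemma}

\begin{proof}
In the parse tree of $C$, take a lowest appearance of an exposed gate whose term $P$ has at least $\theta$ edges. The root is a candidate and no leaf is. Let $p$ be the node of this gate. Descend from it along every branch, stopping at the first exposed gate. A gate that is not exposed lies at the same node as the gates it feeds, so every gate passed on the way lies at $p$. Hence the gates where we stop are visible at $p$. Their terms partition $P$, and each has fewer than $\theta$ edges by the choice of $P$.
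\end{proof}

\subsection{Short Cycles}

\begin{lemma}\label{lem:short}
For $3\le k\le n$ we have $L\ge\min\{n^2,\,2^{2k/3}n^{4/3}\}/(144k^{12})$.
\end{lemma}

\paragraph{Patterns.}
Apply Lemma~\ref{lem:cut} with $\theta=k/2$, and add $C\setminus P$ as one more piece if it is non-empty. The pieces now partition $C$, and each has at most $k/2$ edges. There are at least three pieces, because $m\ge2$ always, and $m\ge3$ if $P=C$. Each piece fits a test in the \emph{list} of $p$, which consists of the tests of $p$ and their complements and has at most $2L$ members.

A \emph{pattern} is a partition of the $k$ slots into $r\ge3$ classes of size at most $k/2$. A position is a \emph{joint} if its two slots lie in different classes. Each class has at least two joints and each joint belongs to exactly two classes, so the number $t$ of joints is at least $r$. A pattern is specified by its joints and the classes of the $t$ arcs between them. Hence at most $k^{2t}$ patterns have $t$ joints.

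A pattern \emph{succeeds at $p$} if the edges of $C$ in each class fit a test in the list of $p$. We have shown that whenever $C\in\cC$, some pattern succeeds at some node.

\begin{lemma}\label{lem:pattern}
A pattern with $t$ joints succeeds at a given node with probability at most $2^{-k}\bigl(6k^4\sqrt L/n\bigr)^t$.
\end{lemma}

\begin{proof}
Let class $i$ have $e_i$ slots, joints $J_i$, and $\ell_i\le e_i$ inner positions. Number the classes so that $e_1$ is largest, and put $\ell=\sum_i\ell_i=k-t$. Let $z$ be an assignment of vertices to the joints, and let $m_i(z)$ be the number of tests $(s,B,A)$ in the list such that $z$ maps $J_i$ bijectively onto $B$. This number depends only on the restriction of $z$ to $J_i$. Summing over these restrictions gives
\begin{equation}\label{eq:sum}
\sum m_i\le2L\,|J_i|!\le2Lk^{|J_i|}.
\end{equation}

Condition on $z$ and on $V(C)$, and let $\gamma$ be the conditional probability of success. By (R1), the other $\ell$ vertices are placed uniformly on the inner positions. A test for class $i$ prescribes the set of vertices on the inner positions of that class. Taking one union bound over the tests for class $1$, and another over the tuples of tests for classes $2,\dots,r$, we get
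\[\gamma\le m_1(z)\Big/\binom{\ell}{\ell_1},\qquad\qquad\gamma\le m_2(z)\cdots m_r(z)\Big/\frac{\ell!}{\ell_1!\cdots\ell_r!}.\]
In the second bound we used that the sets of classes $2,\dots,r$ determine that of class $1$.

We multiply the two bounds. Put $\pi=e_1/k\le1/2$. Since $k!\le k^t\ell!$, $e_i\ge\ell_i$ and $k-e_1\ge\ell-\ell_1$, inequality \eqref{eq:types} gives
\[\binom{\ell}{\ell_1}\frac{\ell!}{\prod_i\ell_i!}\ \ge\ k^{-2t}\binom{k}{e_1}\frac{k!}{\prod_ie_i!}\ \ge\ \frac{2^{k(h(\pi)+H(e_1/k,\dots,e_r/k))}}{(k+1)^{4t}}.\]
By concavity, $h(\pi)\ge2\pi$. As $\pi$ is the largest of the probabilities $e_i/k$, their entropy is at least $\log(1/\pi)$. The function $2\pi+\log(1/\pi)$ decreases on $(0,1/2]$ and equals $2$ at $1/2$. The numerator is therefore at least $4^k$, and
\[\gamma\le2^{-k}(k+1)^{2t}\prod_i\sqrt{m_i(z)}.\]
This bound does not depend on $V(C)$.

It remains to sum over $z$. By (R2), each $z$ has probability at most $(2k/n)^t$. We use the following case of Finner's inequality \cite{finner}: if $f_1,\dots,f_r\ge0$ are functions of variables with finite ranges, and every variable is an argument of exactly two of them, then $\sum\prod_if_i\le\prod_i(\sum f_i^2)^{1/2}$. Together with \eqref{eq:sum} and $\sum_i|J_i|=2t$, it yields
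\[\sum_z\prod_i\sqrt{m_i(z)}\le(2L)^{r/2}k^t\le\bigl(k\sqrt{2L}\bigr)^t.\]
The probability of success is thus at most $2^{-k}\bigl(2k^2(k+1)^2\sqrt{2L}/n\bigr)^t$. Finally, $2\sqrt2(k+1)^2\le6k^2$ for $k\ge3$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $y=6k^6\sqrt L/n$. A union bound over nodes and patterns gives
\[\frac12\le\Pr[C\in\cC]\le n2^{-k}\sum_{t=3}^{k}y^t.\]
If $y\le1/2$, the sum is at most $2y^3$, so $y^3\ge2^k/(4n)$. In either case $y\ge\frac12\min\{1,(2^k/n)^{1/3}\}$, and squaring gives the claim.
\end{proof}

\subsection{Long Cycles}

The factor $k^{12}$ makes Lemma~\ref{lem:short} weak for large $k$. In that range we argue differently. Large pieces are too unlikely to fit any test, so one node must cover a constant fraction of the cycle with small pieces. A moment bound shows that this requires $\Omega(n^2)$ tests.

\begin{lemma}\label{lem:joint}
Consider $j$ tests of sizes $s_1,\dots,s_j\ge1$ with $\sum_is_i\le k/4$. The probability that they are fitted by pairwise vertex-disjoint sets of edges of $C$ is at most
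\[\prod_{i=1}^j\frac{4k^2}{n^2}\Bigl(\frac{16s_i}{k}\Bigr)^{s_i}.\]
\end{lemma}

\begin{proof}
A set fitting the $i$th test $(s_i,B_i,A_i)$ consists of $c_i=|B_i|/2$ paths, where $1\le c_i\le s_i$, and has $s_i-c_i$ inner vertices. The sets $B_i$ must be disjoint and lie on $C$. By (R2), this has probability at most $(2k/n)^{2j}$. Now condition on $V(C)$.

A set of $s$ slots that forms $c$ arcs is determined by the first slots and the lengths of the arcs, so there are at most $2^sk^c/c!$ such sets. Fix one for each test, with no shared positions. Together they touch $\mu=\sum_i(s_i+c_i)\le k/2$ positions. The tests allow at most $\prod_i(2c_i)!\,(s_i-c_i)!$ ways to fill these positions. By (R1), each way has probability at most $(2/k)^\mu$. A test with parameters $s$ and $c$ therefore contributes the factor
\[\frac{2^sk^c}{c!}\,(2c)!\,(s-c)!\,\Bigl(\frac2k\Bigr)^{s+c}\le2^{2s+2c}\Bigl(\frac sk\Bigr)^s\le\Bigl(\frac{16s}{k}\Bigr)^s.\qedhere\]
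\end{proof}

\begin{lemma}\label{lem:long}
Let $\sigma=\lceil3\log n\rceil+5$ and $j=\lceil\log n\rceil+2$. If $192j\sigma^2\le k\le n$, then $L>n^2/2^{15}$.
\end{lemma}

\begin{proof}
Suppose $L\le n^2/2^{15}$, and apply Lemma~\ref{lem:cut} with $\theta=k/32$. By Lemma~\ref{lem:joint}, a test of size $\sigma\le s<k/32$ is fitted with probability at most $4\cdot2^{-\sigma}$. The nodes have at most $n^3$ tests in total. With probability at least $3/8$, therefore, $C\in\cC$ and all pieces $P_i$ have fewer than $\sigma$ edges. Call this event $E$.

For a node $p$, consider the ordered $j$-tuples of its tests of size less than $\sigma$ that are fitted by vertex-disjoint sets. Let $Z_p$ be the sum of $s_1\cdots s_j$ over these tuples. For $1\le s\le k/32$,
\[s\Bigl(\frac{16s}{k}\Bigr)^s\le\frac{16s^2}{k}\,2^{1-s}\le\frac{36}{k}.\]
Hence Lemma~\ref{lem:joint} gives $\mathbb E[Z_p]\le(144Lk/n^2)^j$.

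Now assume $E$, and let $p$ be the node given by Lemma~\ref{lem:cut}. Different pieces fit different tests. Indeed, two edge-disjoint pieces with the same boundary would together form the whole cycle, and the pieces are too small for that. A piece shares vertices with at most $2\sigma$ other pieces, so choosing it rules out pieces of total size at most $3\sigma^2$, itself included. If we choose $j$ vertex-disjoint pieces one after another, the pieces available at each step have total size at least $k/32-3j\sigma^2\ge k/64$. It follows that $Z_p\ge(k/64)^j$.

Markov's inequality and a union bound over $p$ now give
\[\frac38\le\Pr[E]\le n\Bigl(\frac{9216L}{n^2}\Bigr)^j\le n2^{-j}\le\frac14,\]
a contradiction.
\end{proof}

If Lemma~\ref{lem:long} does not apply, then $k=O(\log^3n)$ and the loss in Lemma~\ref{lem:short} is polylogarithmic. Since $L=O(nT)$, we obtain:

\thmlower*

\section{Lower Bounds for Staged Algorithms}

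With cancellation we can no longer follow one cycle through the computation, so we compare matrix ranks instead.

\paragraph{Preliminaries.}
Let $L$ be the largest load of a stage. Let $F$ be a linear combination of the entries of the last table with new indeterminates as coefficients, and work over the resulting extension field. The monomials of $F$ are exactly those of the table. They all describe sequences of $k$ distinct vertices, and at least a fraction $1/(2k)$ of these sequences occur.

We regard $F$ as a tensor with one factor for each of the $k$ slots, and arrange the slots in a cycle. For a set $Y$ of slots, let $F_Y$ be the matrix of coefficients of $F$ whose rows are indexed by the variables in the slots of $Y$, and whose columns are indexed by the variables in the other slots.

\begin{lemma}\label{lem:lowrank}
There is a union $Y$ of $j\ge1$ arcs, no two with a common end, such that $k/3\le|Y|\le2k/3$ and $\rank F_Y\le nL^j$.
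\end{lemma}

\begin{proof}
Unfold the stages below the last table into an ordered tree with $k$ leaves. Each stage in the tree covers an interval of slots. Choose a lowest stage that covers more than $k/2$ slots. The intervals of the tables it reads, together with the remaining slots if there are any, cut the cycle into arcs of length at most $k/2$.

The stages above the chosen one depend linearly on its result. Thus $F=\sum_gg\otimes f_g$, where $g$ ranges over the values emitted at this stage and $f_g$ is a tensor on the remaining slots. Group the sum by the emitting node. The part belonging to one node lies in a tensor product of spaces of dimension at most $L$, one for each arc. For the arc of a table, the space is spanned by the values that the node received from it. For the remaining arc, it is spanned by the tensors $f_g$ of that node. Hence $\rank F_Y\le nL^j$ for every union $Y$ of $j$ of these arcs.

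Colour the arcs with three colours so that neighbouring arcs differ. One colour has total length at least $k/3$. Take a minimal set of arcs of that colour with total length at least $k/3$. Either it is a single arc, of length at most $k/2$, or all its arcs are shorter than $k/3$ and their total is less than $2k/3$.
\end{proof}

\begin{lemma}\label{lem:highrank}
For $k\le n/2$ and $Y$ as in Lemma~\ref{lem:lowrank}, we have $\rank F_Y\ge\bigl(\frac{n}{2k}\bigr)^{2j}\beta^k/(4k^2)$.
\end{lemma}

\begin{proof}
Let $y=|Y|$. The arcs have $2j$ distinct end positions. Of the other $\ell=k-2j$ positions, $y-j$ are inside $Y$. Choose a uniformly random set $W$ of $\ell$ vertices. For each $X\subseteq W$ of size $y-j$, choose uniformly random orders of $X$ and of $W\setminus X$.

Let $z$ be an injective assignment of vertices outside $W$ to the end positions. The pair $(z,X)$ defines a row of $F_Y$, by placing $X$ on the positions inside $Y$ in the chosen order. It also defines a column, by placing $W\setminus X$ on the positions outside $Y$. The entry in row $(z,X)$ and column $(z',X')$ belongs to a closed walk only if $z=z'$. That walk has distinct vertices only if $X$ avoids $W\setminus X'$, that is, if $X=X'$. These rows and columns therefore form a diagonal submatrix.

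A uniformly chosen diagonal entry corresponds to a uniformly random sequence of $k$ distinct vertices. So for some choice of $W$ and the orders, at least a fraction $1/(2k)$ of the diagonal is non-zero. There are at least $(n-k)^{2j}\ge(n/2)^{2j}$ choices of $z$. By \eqref{eq:types}, the number of choices of $X$ is
\[\binom{k-2j}{y-j}\ge k^{-2j}\binom ky\ge\frac{\beta^k}{k^{2j}(k+1)}.\]
Multiplying these bounds and using $k+1\le2k$ gives the claim.
\end{proof}

The two lemmas together give
\[L\ge\frac{n^2}{4k^2}\Bigl(\frac{\beta^k}{4k^2n}\Bigr)^{1/j}\ge\frac{n^2}{4k^2}\min\Bigl\{1,\frac{\beta^k}{4k^2n}\Bigr\}\ge\frac{\min\{n^2,\,n\beta^k\}}{16k^4}.\]
Dividing by $n$ proves:

\thmstaged*

\section{Conclusions}

For min-plus algorithms and for staged algorithms, free local computation does not remove the exponential cost of colour-coding. The cost grows until it reaches that of gathering the graph, which happens by $k=\log n$ in the first class and by $k\approx1.09\log n$ in the second, up to polylogarithmic factors.

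Three questions remain. For lightest cycles without colours, the optimal base of min-plus algorithms lies between $2^{2/3}$ and $(2e)^{2/3}$, and we have not determined it. Theorem~\ref{thm:lower} does not cover monotone Boolean algorithms for detection, which may use the identity $x\wedge x=x$, or algorithms that branch on comparisons. Finally, Theorem~\ref{thm:staged} needs a common division into stages; we do not know whether nodes can gain by cutting the cycle in different ways and cancelling each other's errors.

\end{document}
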